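# A short proof of the facet theorem for hyper-rectangular clustering with axis-parallel clusters and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Marenco's theorem on facets of the polytope associated with hyper-rectangular clustering with outliers. Validity follows by packing intervals into a larger interval, and facetness reduces to the linear independence of two vectors in $\mathbb{R}^3$. The argument needs neither a characterization of valid inequalities nor prior knowledge of the dimension of the polytope.

KEYWORDS: clustering, integer programming, facets, interval packing

## 1 Introduction

Let $\mathcal{X}=\{x^1,\dots,x^n\}\subseteq\mathbb{R}^d$, and let $p\ge 1$ and $q\ge 0$ be integers. In the *hyper-rectangular clustering problem with axis-parallel clusters and outliers*, all but at most $q$ of the points must be covered by $p$ axis-parallel boxes whose side lengths have the least possible sum. Such clusters are easy to interpret, since each is described by one range per coordinate.

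The polyhedral study of this problem was begun by Marenco [5]. Its main result, Theorem 4 in the numbering of the preprint, exhibits facets involving one cluster and one coordinate. Delle Donne and Marenco [2] later developed a branch-and-price algorithm. Recently, Niu, Dey, Günlük, and Lee [7] studied the epigraph of the width of a single box, and described all facets of its convex hull in dimension one. Their set has one width variable in place of separate lower and upper bounds, so it corresponds to the case $\alpha=\beta$ below, without the other clusters. We know of no proof of the full facet theorem other than the one in [5].

That proof rests on two earlier theorems, one on the dimension of the polytope and one characterizing a class of valid inequalities. It checks the conditions of the latter by cases. It then shows that $n+2$ solutions are affinely independent, using two auxiliary equations and four further cases.

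In this work we replace all these steps by two observations. First, the coefficients of the binary variables are the lengths of consecutive intervals, so validity is a single comparison of lengths. Second, every equation satisfied by the face has the same three-parameter form as the inequality itself, and two solutions determine the parameters up to scale. Full dimensionality comes out as a by-product.

The tight solutions we use, and the perturbations in Claim 1, are essentially those of [5]. Proving facetness by determining the equations of a face is standard [6]. Telescoping coefficients are familiar from the star inequalities of Atamtürk, Nemhauser, and Savelsbergh [1] and the mixing inequalities of Günlük and Pochet [3], and mixing sets are related to boxes in [7]. The comparison of lengths is the easy direction of Horn's feasibility condition for single-machine scheduling [4]. No result from these works is assumed.

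Section 2 defines the polytope, Section 3 states and proves the theorem, and Section 4 comments on its hypotheses. We write $[m]:=\{1,\dots,m\}$.

## 2 Integer programming formulation

We use the model of [5]. The binary variable $z_{ic}$ equals 1 when $x^i$ is assigned to the cluster $c$, and $[l_{tc},r_{tc}]$ is the range of this cluster in the coordinate $t$. Let $\min_t$ and $\max_t$ be the least and the greatest of $x^1_t,\dots,x^n_t$. The constraints, for all $i\in[n]$, $c\in[p]$, and $t\in[d]$, are

$$\sum_{c'=1}^p z_{ic'}\le 1,\qquad \sum_{c'=1}^p\sum_{j=1}^n z_{jc'}\ge n-q,\qquad z_{ic}\in\{0,1\}, \tag{1}$$

$$\min\nolimits_t\le l_{tc}\le r_{tc}\le \max\nolimits_t, \tag{2}$$

$$l_{tc}+(\max\nolimits_t-x^i_t)\,z_{ic}\le\max\nolimits_t,\qquad r_{tc}+(\min\nolimits_t-x^i_t)\,z_{ic}\ge\min\nolimits_t. \tag{3}$$

Given (1) and (2), constraints (3) say exactly that $l_{tc}\le x^i_t\le r_{tc}$ whenever $z_{ic}=1$. Unassigned points are the *outliers*.

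**Definition 1** *A feasible solution is a vector $(z,l,r)\in\mathbb{R}^{np+2pd}$ satisfying (1)–(3). The convex hull of the feasible solutions is denoted by $\mathcal{P}(\mathcal{X},p,q)$.*

**Assumption 1** *No coordinate is constant on $\mathcal{X}$, that is, $\min_t<\max_t$ for all $t\in[d]$.*

## 3 A family of facets

**Theorem 1 (Marenco [5, Theorem 4])** *Suppose that Assumption 1 holds, $q\ge1$, and $p\ge2$. Fix $c\in[p]$, $t\in[d]$, and $s\in[n]$. Write $a_i:=x^i_t$, with the points numbered so that $a_1\le\dots\le a_n$. Take $\alpha,\beta\ge0$, not both zero, and $\delta\ge\max\{(\beta-\alpha)a_1,(\beta-\alpha)a_n\}$. Suppose further that*

- *(i) $\alpha a_i+\delta\ge\beta a_{i+1}$ for all $i\in[n-1]$;*
- *(ii) equality holds in (i) at some index $i_1$, and $\min_{t'}<x^m_{t'}<\max_{t'}$ for all $t'\ne t$, where $m:=i_1$ if $i_1<s$ and $m:=i_1+1$ otherwise;*
- *(iii) equality holds in (i) at some index $i_2\ge i_1+2$ with $a_{i_1+1}<a_{i_2}$.*

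*Put $\gamma_i:=\beta(a_{i+1}-a_i)$ for $i<s$, $\gamma_s:=(\alpha-\beta)a_s+\delta$, and $\gamma_i:=\alpha(a_i-a_{i-1})$ for $i>s$. Then*

$$\alpha\, r_{tc}-\beta\, l_{tc}\ \ge\ \sum_{i=1}^n\gamma_i z_{ic}-\delta \tag{4}$$

*is valid for $\mathcal{P}(\mathcal{X},p,q)$ and defines a facet of it.*

The condition "not both zero" is left implicit in the preprint of [5]. It excludes only the inequality $0\ge0$, since $\alpha=\beta=0$ forces $\delta=0$ by (ii).

*Proof.* Define

$$b_i:=\begin{cases}\beta a_{i+1}&\text{if } 0\le i<s,\\ \alpha a_i+\delta&\text{if } s\le i\le n,\end{cases} \tag{5}$$

so that $\gamma_i=b_i-b_{i-1}$ for every $i\in[n]$.

We begin with validity. The bound on $\delta$ says that $\beta y\le\alpha y+\delta$ at $y=a_1$ and $y=a_n$, hence for all $y\in[a_1,a_n]$. We have

$$\beta a_i\ \le\ b_{i-1}\ \le\ b_i\ \le\ \alpha a_i+\delta\qquad\text{for all } i\in[n]. \tag{6}$$

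Indeed, each outer inequality is either an equality or an instance of (i). The middle one is $\gamma_i\ge0$, which is clear for $i\neq s$ and is the case $y=a_s$ for $i=s$.

In a feasible solution, the interval $[\beta l_{tc},\,\alpha r_{tc}+\delta]$ is nonempty, because $\beta l_{tc}\le\beta r_{tc}\le\alpha r_{tc}+\delta$. By (6), it contains $[b_{i-1},b_i]$ whenever $z_{ic}=1$. These subintervals have disjoint interiors, so their total length $\sum_i\gamma_iz_{ic}$ is at most $\alpha r_{tc}+\delta-\beta l_{tc}$. This is (4).

We turn to facetness. Let $F$ be the face defined by (4), let $\theta:=(\alpha,\beta,\delta)$, and write the slack of (4) as

$$f_\theta:=\alpha r_{tc}-\beta l_{tc}+\delta-\sum_{i=1}^n(b_i-b_{i-1})z_{ic}.$$

Together with (5), this formula defines an affine function for *every* $\theta\in\mathbb{R}^3$, and this function depends linearly on $\theta$.

For $j\le k$ and any $c'\ne c$, let $\chi^{j,k}$ be the following feasible solution (we omit $c'$ from the notation). It assigns $x^j,\dots,x^k$ to $c$ and all other points to $c'$. It has $[l_{tc},r_{tc}]=[a_j,a_k]$, and all its other ranges are as wide as (2) allows. By telescoping,

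$$f_\theta(\chi^{j,k})=(\alpha a_k+\delta-b_k)+(b_{j-1}-\beta a_j).$$

The first term vanishes if $k\ge s$, and the second vanishes if $j\le s$. For $i\in[n-1]$, put $\psi^i:=\chi^{i,i}$ if $i<s$ and $\psi^i:=\chi^{i+1,i+1}$ otherwise, and let $v_i:=(a_i,-a_{i+1},1)$. Then, for every $\theta\in\mathbb{R}^3$,

$$f_\theta(\chi^{j,k})=0\quad\text{if } j\le s\le k,\qquad\text{and}\qquad f_\theta(\psi^i)=\theta\cdot v_i. \tag{7}$$

In particular, $F$ contains every $\chi^{j,k}$ with $j\le s\le k$ and, by (ii) and (iii), it contains $\psi^{i_1}$ and $\psi^{i_2}$. Let $g$ be any affine function vanishing on $F$.

**Claim 1: $g$ involves only $l_{tc}$, $r_{tc}$, and $z_{1c},\dots,z_{nc}$.** No other variable occurs in (4). It therefore suffices to find, for each other variable, a solution in $F$ that remains feasible when this variable alone is changed.

- For $z_{ic'}$ with $c'\ne c$, one of $\chi^{s,s}$ and $\psi^{i_1}=\chi^{m,m}$ assigns $x^i$ to $c'$, since $m\ne s$. Make $x^i$ an outlier, as $q\ge1$ permits.
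- For a bound of a cluster $c'\ne c$, take $\chi^{1,n}$, in which $c'$ is empty. Move the bound slightly inwards, as Assumption 1 permits.
- For a bound of $c$ in a coordinate $t'\ne t$, take $\chi^{m,m}$. Move the bound slightly inwards, as (ii) permits. $\Diamond$

**Claim 2: $g=f_{\theta'}$ for some $\theta'\in\mathbb{R}^3$.** Choose $\theta'$ so that $f_{\theta'}$ agrees with $g$ in the constant term and in the coefficients of $l_{tc}$ and $r_{tc}$. By Claim 1, $g-f_{\theta'}=\sum_i\varepsilon_iz_{ic}$ for some $\varepsilon\in\mathbb{R}^n$. By (7), evaluating at $\chi^{j,k}$ gives $\varepsilon_j+\dots+\varepsilon_k=0$ whenever $j\le s\le k$. Starting from $j=k=s$ and adding one index at a time, we get $\varepsilon=\mathbf{0}$. $\Diamond$

Since $\psi^{i_1},\psi^{i_2}\in F$, (7) shows that both $\theta$ and $\theta'$ are orthogonal to $v_{i_1}$ and $v_{i_2}$. These two vectors of $\mathbb{R}^3$ are linearly independent, since both end in 1 and $a_{i_1}<a_{i_2}$ by (iii). As $\theta\ne\mathbf{0}$, the vector $\theta'$ is a multiple of $\theta$, and so $g$ is a multiple of $f_\theta$. Hence the affine hull of $F$ is the hyperplane $f_\theta=0$.

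Finally, this hyperplane does not contain the polytope. If all points are assigned to some $c'\ne c$, then $(l_{tc},r_{tc})$ is free in the nondegenerate triangle $a_1\le l_{tc}\le r_{tc}\le a_n$, on which $f_\theta=\alpha r_{tc}-\beta l_{tc}+\delta$ is not constant. Thus $\mathcal{P}(\mathcal{X},p,q)$ is full-dimensional and $F$ is a facet. $\square$

As an illustration, take $d=1$, $\mathcal{X}=\{1,2,3,4,8\}$, $p=2$, $q=1$, $s=3$, and $\theta=(2,1,0)$. The hypotheses hold with $i_1=1$ and $i_2=4$, and $(b_0,\dots,b_5)=(1,2,3,6,8,16)$. The resulting facet is

$$2r_{1c}-l_{1c}\ \ge\ z_{1c}+z_{2c}+3z_{3c}+2z_{4c}+8z_{5c}.$$

It expresses that the selected intervals among $[1,2]$, $[2,3]$, $[3,6]$, $[6,8]$, and $[8,16]$ fit inside $[l_{1c},2r_{1c}]$. The vectors $v_1=(1,-2,1)$ and $v_4=(4,-8,1)$ determine $\theta$ up to scale.

## 4 Concluding remarks

The proof gives each hypothesis a single role. Condition (i) and the bound on $\delta$ make the intervals fit. The interiority condition in (ii) frees the other coordinates of the cluster $c$. The two equalities determine the direction of $(\alpha,\beta,\delta)$.

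The argument also proves slightly more than was stated. The requirements $i_2\ge i_1+2$ and $a_{i_1+1}<a_{i_2}$ serve only to ensure that $v_{i_1}\ne v_{i_2}$, which already implies that these vectors are independent and that $a_1<a_n$. Therefore, (iii) can be replaced by the weaker condition that equality holds in (i) at some index $i_2$ with $(a_{i_2},a_{i_2+1})\ne(a_{i_1},a_{i_1+1})$.

## References

[1] Atamtürk, A., Nemhauser, G., Savelsbergh, M.: The mixed vertex packing problem. Mathematical Programming 89 35–53 (2000).

[2] Delle Donne, D., Marenco, J.: A branch-and-price algorithm for the hyper-rectangular clustering problem with axis-parallel clusters and outliers. Computational Optimization and Applications 90 583–605 (2025).

[3] Günlük, O., Pochet, Y.: Mixing mixed-integer inequalities. Mathematical Programming 90 429–457 (2001).

[4] Horn, W.: Some simple scheduling algorithms. Naval Research Logistics Quarterly 21 177–185 (1974).

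[5] Marenco, J.: An integer programming approach for the hyper-rectangular clustering problem with axis-parallel clusters and outliers. Discrete Applied Mathematics 341 180–195 (2023). Preprint of April 20, 2023: https://repositorio.utdt.edu/handle/20.500.13098/12149.

[6] Nemhauser, G., Wolsey, L.: Integer and Combinatorial Optimization. Wiley (1988).

[7] Niu, A., Dey, S., Günlük, O., Lee, J.: Boxing problem. arXiv:2610.38085 (2026).
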